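# Layers versus Degrees of Freedom in Three-User Lattice Interference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-time codes combine lattice codewords across time in order to align interference with few signal layers. We bound what such schemes can achieve on the real, time-invariant, three-user Gaussian interference channel. A codebook is taken to be a linear image of the integer points of a symmetric convex body, and the number of layers $\mu$ is the total rank of the three codebooks per channel use. For almost all channel gains and every $\mu\ge 9/4$, at most $3\mu/(2\mu+1)$ degrees of freedom are achievable. This holds for any blocklength, any decoders, and any dependence of the code on the signal-to-noise ratio. The bound is attained for $\mu=4,7,10,\dots$, and is within $0.02$ of the optimum for all $\mu\ge 11/4$. In particular, for almost all gains, the best lattice codes with symmetric convex shaping achieve between $19/15$ and $9/7$ degrees of freedom, whereas the channel offers $3/2$.

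**Index Terms:** Interference channel, interference alignment, lattice codes, power-time codes, Diophantine approximation.

## I. Introduction

The time-invariant three-user Gaussian interference channel has $3/2$ degrees of freedom (DoF) for almost all gains [2]. The scheme that proves this superimposes a growing number of low-rate lattice layers on every channel use. Each receiver then faces a multiple-access channel (MAC) with many inputs, and the promised gain appears only at very high signal-to-noise ratio (SNR).

Ordentlich and Erez [1] proposed using time instead. Their *power-time codes* scale and repeat words of one linear code over several frames, so that a receiver never has to decode more than a two-user MAC. Their example sends nine codewords in four frames and achieves $9/8$ DoF.

This raises the question of how far time can substitute for layers. A long block offers many free parameters, since the codewords may be mixed by arbitrary matrices and the users may have different lattices and shaping regions, all tuned to the SNR. Could a bounded number of layers per channel use then suffice to approach $3/2$? We show that for almost all gains it cannot, and we find the exact limit for infinitely many layer budgets.

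### A. Related Work

One layer per user suffices when the cross gains are rational and the direct gains are generic or algebraic irrational [1], [3], [4]. For almost all three-user channels, Motahari et al. achieved $4/3$ DoF with four layers [3] and approached $3/2$ with more layers [2]. Decoding of lattice and linear codes on a MAC has since been refined considerably [5], [6]. These results do not limit what other lattice schemes can do.

The closest negative result is due to Niesen and Whiting [7]. They showed that the Nazer–Gastpar rate expression for compute-and-forward yields at most $2/(1+1/K)$ DoF for almost all $K\times K$ channels. That bound concerns one scheme and its decoder. We know of no earlier bound below $3/2$, for generic gains, that covers all lattice codes and all decoders.

For vector-space alignment, Bresler and Tse [9] found the three-user DoF as a function of channel diversity. Cadambe, Jafar and Wang [8] obtained $6/5$ on constant complex channels. Chains of aligned vectors govern such problems [9], [10], and they appear in our proof as well. A dimension count does not suffice for lattices, however, because lattices may align only approximately, or along sublattices whose index grows with the SNR.

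### B. Summary of Results

All statements concern real scalar channels, almost all gains, and the codes of Definition 1.

The main result is that $\mu\ge9/4$ layers yield at most $3\mu/(2\mu+1)$ DoF. For $\mu=4,7,10,\dots$ this equals the performance of the single-symbol scheme of [2], [3], so at these budgets coding over time gains nothing. Lattice codes of any dimension have $\mu\le3$, and therefore achieve at most $9/7$.

At other budgets we give new schemes that do use time. A five-frame power-time code with two-user decoding improves the $9/8$ of [1] to $6/5$. A twelve-frame code achieves $5/4$ with $11/4$ layers. We do not determine the exact optimum at these budgets.

Section II fixes notation. Section III proves the upper bound, with the technical lemmas deferred to the appendices. Section IV gives the coding schemes and the consequences of the bound, and Section V concludes.

## II. Notational Conventions

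User indices are taken modulo $3$, and logarithms are natural. We write $x^+=\max(x,0)$, and $|\cdot|$ denotes cardinality or the standard Euclidean norm. We set
$$\varepsilon=\mathrm{SNR}^{-1/2},\qquad \mathcal L=\ln(1/\varepsilon).$$

A *Euclidean lattice* $E$ is a free abelian group of finite rank with a Euclidean norm on its real span. Its degree is
$$\deg E=-\ln\operatorname{covol}(E)/\mathcal L,$$
with $\deg\{0\}=0$. The largest degree of a sublattice, of any rank, is denoted by $\deg^+E$. We use two standard facts [11]. If $E/F$ is torsion free and carries the quotient norm, then $\deg E=\deg F+\deg(E/F)$. For any two sublattices,
$$\deg F+\deg F'\le\deg(F+F')+\deg(F\cap F').\tag{1}$$

The constants $C$, and those implicit in $O(\cdot)$, depend only on the channel and on $\mu$. The notation $o(x)$ means $x$ times a quantity that vanishes as $\varepsilon$ and the error probability tend to zero, uniformly in all dimensions.

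## III. An Upper Bound for a Given Number of Layers

### A. Problem statement

Receiver $j$ observes $Y_j=\sum_{k=1}^3h_{jk}X_k+Z_j$. The gains are real, nonzero, fixed and known to all terminals, and the noise is i.i.d. $\mathcal N(0,\varepsilon^2)$.

**Definition 1.** A *layered lattice code* of blocklength $n$ assigns to user $k$ an origin-symmetric convex body $B_k\subset\mathbb R^{m_k}$ and a real $n\times m_k$ matrix $V_k$ with $|V_kx|^2\le n$ on $B_k$. The message $x_k$ is uniform on $S_k=\mathbb Z^{m_k}\cap B_k$, and $V_kx_k$ is transmitted. The three messages are independent, and the decoders are arbitrary. With $m=m_1+m_2+m_3$, the *number of layers* is $m/n$.

**Definition 2.** A sequence of codes achieves $d$ DoF if $\varepsilon\to0$, the average error probability tends to zero, and
$$\frac{1}{n\mathcal L}\sum_k\ln|S_k|\to d.$$
The supremum of such $d$ over sequences with at most $\mu$ layers is denoted by $D(\mu)$.

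The blocklength, bodies and matrices may vary arbitrarily along the sequence. An upper bound on $D(\mu)$ therefore also covers the usual order of limits, in which $n\to\infty$ at each SNR first.

### B. Connection to lattice codes and power-time codes

If $V_k$ is injective, the codebook is a lattice intersected with a symmetric convex body. We call this a *lattice code*. It has $m_k\le n$.

A Construction A code over an odd prime field, as in [1], is a lattice intersected with a cube. Hence a power-time code that sends arbitrary real combinations of $M$ such codewords over $T$ frames has $M/T$ layers. The example of [1] has $9/4$ layers. Constant factors in the power are immaterial throughout.

As in [3], scaling the inputs and outputs brings the channel to a normal form. We use the cyclic form
$$Y_j=g_jX_j+\tau X_{j+1}-X_{j+2}+Z_j,\qquad \tau^3=t:=-\frac{h_{12}h_{23}h_{31}}{h_{13}h_{21}h_{32}},\tag{2}$$
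with $\tau$ real. The scaling changes powers and noise variances by constant factors. A property that holds for almost all $(\tau,g_1,g_2,g_3)$ holds for almost all $(h_{jk})$.

### C. Main result and discussion

**Theorem 1.** *For almost every real three-user channel and every $\mu\ge9/4$,*
$$D(\mu)\le\frac{3\mu}{2\mu+1}.$$

**Discussion.** The exceptional set depends only on $t$. Some exception is necessary, since finitely many layers achieve $3/2$ when $t$ is algebraic and the direct gains are generic [2].

*Example.* The following informal count explains the formula. Send $\mu$ integer streams of equal rate along $1,\tau,\dots,\tau^{\mu-1}$, assigning them to the users cyclically. By (2), any two consecutive streams align at the receiver that wants neither. The three receivers together must then resolve $3\mu-(\mu-1)=2\mu+1$ integers in three real dimensions. Each stream therefore carries at most $3/(2\mu+1)$ DoF.

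The loss comes from the open ends of this chain. At a finite SNR a chain may also close on itself, because $t$ cannot be distinguished from nearby algebraic numbers. The proof extracts chains from an arbitrary code and shows that closing them costs at least as much as it saves.

### D. Proof of Theorem 1

We first replace the codebooks by Euclidean lattices and express decodability in terms of degrees. We then split the alignments into indecomposable pieces, bound each piece, and add the bounds. Throughout, $N=n+m\le(1+\mu)n$.

#### Reduction to Euclidean lattices

For a Euclidean lattice $E$, let $\#E$ be the number of its vectors with $\|x\|^2\le N$.

**Lemma 1.**

(a) *If $B\subset\mathbb R^d$ is a symmetric convex body and $\rho\ge1$, every translate of $\rho B$ contains at most $(2\rho+1)^d|\mathbb Z^d\cap B|$ integer points.*

(b) *If $\operatorname{rank}E\le N$, then $\ln\#E=\mathcal L\deg^+E+O(N)$.*

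*Proof.* See Appendix I. ∎

By Milman's theorem [12], there is a centered ellipsoid $\mathcal E_k$ such that each of $B_k$ and $\mathcal E_k$ is covered by $e^{O(m_k)}$ translates of the other. Let $\Lambda_k$ be $\mathbb Z^{m_k}$ with the norm
$$\|x\|^2=N\|x\|_{\mathcal E_k}^2+|V_kx|^2,$$
where $\|\cdot\|_{\mathcal E_k}$ has unit ball $\mathcal E_k$. Then $V_k$ is a contraction. The body $B_k$ is a union of $e^{O(N)}$ *cells* of diameter at most $3\sqrt N$, and the ball of radius $\sqrt N$ lies in $\mathcal E_k$. Lemma 1 gives
$$\ln|S_k|=\ln\#\Lambda_k+O(N)=\mathcal L\deg\Gamma_k+O(N),\tag{3}$$
where $\Gamma_k\subset\Lambda_k$ is a sublattice of maximal degree.

Form the orthogonal sums $\Lambda=\bigoplus\Lambda_k$ and $\Gamma=\bigoplus\Gamma_k$. Our task is to bound $\deg\Gamma$.

#### The constraint imposed by decoding

Define the noiseless output and the norm of receiver $j$ by
$$G_jx=g_jV_jx_j+\tau V_{j+1}x_{j+1}-V_{j+2}x_{j+2},\qquad \|x\|_j^2=\|x\|^2+\varepsilon^{-2}|G_jx|^2 .$$
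Write $\deg_j$ and $\#_j$ for degrees and counts in this norm. A short vector represents a change of messages that receiver $j$ can hardly detect. The next lemma says that, up to a negligible factor in their number, such changes involve only the interferers.

**Lemma 2.** $\deg_j^+\Lambda\le\deg_j^+(\Lambda_{j+1}\oplus\Lambda_{j+2})+o(N)$.

*Proof.* See Appendix II. ∎

Let $\widetilde W_j\subset\Lambda_{j+1}\oplus\Lambda_{j+2}$ have maximal $\deg_j$. Put $W_j=\widetilde W_j\cap\Gamma$, with the norm $\|\cdot\|_j$. This is the lattice of alignments at receiver $j$. By (1) and Lemma 2, every sublattice $F\subset\Gamma$ satisfies
$$\deg_jF-\deg_j(F\cap W_j)\le\deg_j(F+\widetilde W_j)-\deg_j\widetilde W_j\le o(N).\tag{4}$$

Let $Vx=\sum_kV_kx_k$ and $\|x\|_*^2=\|x\|^2+\varepsilon^{-2}|Vx|^2$. The signal space occupied by $F$ is measured by
$$\lambda(F)=\deg F-\deg_*F.$$
Since $V$ has rank at most $n$ and norm at most $\sqrt3$,
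$$\lambda(\Gamma)\le \frac{n}{2\mathcal L}\ln(1+3\varepsilon^{-2})=n+o(N).\tag{5}$$

Call $F$ *graded* if it is a direct sum of sublattices of the $\Gamma_k$. The map that multiplies components $j,j+1,j+2$ by $g_j,\tau,-1$ preserves the span of a graded $F$ and has determinant $e^{O(N)}$ on it, in absolute value. It carries $\|\cdot\|_j$ to $\|\cdot\|_*$ up to constant factors. Hence $\deg_jF=\deg F-\lambda(F)+o(N)$. Averaging (4) over $j$ yields
$$\deg F-\frac13\sum_j\deg_j(F\cap W_j)\le\lambda(F)+o(N)\qquad\text{for graded }F\subset\Gamma.\tag{6}$$

#### Decomposition into chains

Let $W$ be the external orthogonal sum of $W_1,W_2,W_3$. Define $\alpha,\beta:W\to\Gamma$ by
$$\alpha w=x_{j+1},\qquad\beta w=x_{j+2}\qquad\text{for }w=(x_{j+1},x_{j+2})\in W_j .$$
Both maps are contractions. Since $V(\tau\alpha-\beta)w=G_jw$ on $W_j$,
$$\|(\tau\alpha-\beta)w\|_*\le C\|w\|\qquad\text{on the real span of }W.\tag{7}$$

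Over $\mathbb Q$, the six spaces $W_j,\Gamma_k$ and the six maps between them form a representation of a hexagonal quiver, of type $\tilde A_5$. It is a direct sum of indecomposable representations. By the classification into string and band modules [15], each summand has one of the following forms. Here $s$ is the total dimension of its $\Gamma$-part minus that of its $W$-part.

* **Case A ($s=1$).** There are bases $x_1,\dots,x_d$ and $w_1,\dots,w_{d-1}$ with $\alpha w_l=x_l$ and $\beta w_l=x_{l+1}$.
* **Case B ($s=-1$).** The transposed maps have the form of Case A.
* **Case C ($s=0$).** At least one of $\alpha,\beta$ is bijective.

No nonzero vector of $W$ is annihilated by both $\alpha$ and $\beta$, so every summand has a nonzero $\Gamma$-part. Let $d_i\ge1$ be its dimension for summand $i$. Order the summands so that
$$\kappa_i=\frac{3s_i}{2d_i+s_i}\in[-3,1]$$
is nondecreasing.

Let $F^{(i)}\subset\Gamma$ and $W^{(i)}\subset W$ consist of the lattice points in the sum of the first $i$ summands. Each $F^{(i)}$ is graded, and $W^{(i)}=\bigoplus_j(F^{(i)}\cap W_j)$. To see the latter, note that if $\alpha w,\beta w\in F^{(i)}$, then the component of $w$ in the later summands is annihilated by both maps.

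*Piece $i$* is the pair of quotient lattices $F^{(i)}/F^{(i-1)}$ and $W^{(i)}/W^{(i-1)}$, with the quotient norms and the induced maps. Over $\mathbb Q$ it is isomorphic to summand $i$. Let $r_i$ and $a_i$ be the respective degrees of the two quotients, and define
$$\delta_i=r_i-a_i,\qquad \ell_i=r_i-\frac{a_i}3=\frac{2r_i+\delta_i}{3},\qquad \lambda_i=\lambda(F^{(i)})-\lambda(F^{(i-1)}).$$
These are the unaligned rate of the piece, its average load on a receiver, and the signal space it adds. Inequality (6) becomes
$$\sum_{i\le p}(\lambda_i-\ell_i)\ge-o(N)\qquad\text{for every }p.\tag{8}$$
The maximality of each $\deg\Gamma_k$ gives
$$\sum_{i>p}r_i\ge0\qquad\text{for every }p.\tag{9}$$

#### The bound for one piece

Set
$$u=\frac3{2\mu+1},\qquad\gamma=2u-\frac{u^2}3,\qquad c=\frac{2u^2}3 .$$
The assumption $\mu\ge9/4$ ensures that $0<\gamma\le120/121<1$.

**Lemma 3.** *For almost every $t$ and every $\mu\ge9/4$, each piece satisfies*
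$$\delta_i-\gamma\ell_i+cd_i\ge(\gamma-\kappa_i)(\lambda_i-\ell_i)-o(d_i).\tag{10}$$
*If $s_i=1$, it also satisfies*
$$\delta_i\ge r_i/d_i-o(d_i).\tag{11}$$

*Proof.* See Appendix III. ∎

#### Adding the bounds

Let $p$ be the number of pieces with $\kappa_i\le\gamma$. For $i\le p$, the weights $\gamma-\kappa_i$ lie in $[0,4]$ and are nonincreasing. Summation by parts in (10), using (8), gives
$$\sum_{i\le p}(\delta_i-\gamma\ell_i+cd_i)\ge-o(N).$$

For $i>p$ we have $s_i=1$, and $d_i$ is nonincreasing. By (11),
$$\delta_i-\gamma\ell_i\ge\Big(\frac{3-\gamma}{3d_i}-\frac{2\gamma}3\Big)r_i-o(d_i).$$
The coefficients of $r_i$ are nondecreasing, and they are positive because $\kappa_i>\gamma$. Summation by parts, using (9), gives $\sum_{i>p}(\delta_i-\gamma\ell_i)\ge-o(N)$.

Write $\delta=\sum\delta_i$ and $\ell=\sum\ell_i$. Since $\sum d_i\le\mu n$, we have shown that
$$\delta\ge\gamma\ell-c\mu n-o(N).$$
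Moreover, $\ell\le n+o(N)$ by (5) and (8). Therefore
$$\deg\Gamma=\frac{3\ell-\delta}2\le\frac{3-\gamma+c\mu}{2}\,n+o(N)=\frac{3\mu}{2\mu+1}\,n+o(N),$$
where we used $3-\gamma=(3-u)^2/3=4\mu^2u^2/3$. Together with (3), this proves Theorem 1. ∎

**Remark.** The proof is unchanged if $S_k$ is any subset of $\mathbb Z^{m_k}\cap B_k$ of relative size $e^{-O(N)}$, or if a known vector is added to the codewords. This covers dithered nested lattice codes, with $B_k$ corresponding to twice the Voronoi cell of the coarse lattice.

## IV. Coding Schemes and Consequences

### A. Achievable points

**Theorem 2.** *For almost every real three-user channel,*
$$D(12/5)\ge\frac65,\qquad D(11/4)\ge\frac54,\qquad D(3i+1)\ge\frac{3i+1}{2i+1}\quad(i=1,2,\dots).$$

The third family is the scheme of [2], [3], which we recall in order to count its layers.

*Proof.* Let $\varphi_1,\dots,\varphi_q$ be distinct monomials in $\tau$ and $g_j$. By the theorem of Kleinbock and Margulis [16], for almost every channel and every $\eta>0$ there is $c_\eta>0$ such that
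$$\Big|\sum_lb_l\varphi_l\Big|\ge c_\eta Q^{1-q-\eta}$$
for all nonzero integer vectors with $|b_l|\le Q$. Hence integers $b_l=O(Q)$ can be recovered from $Q^{-1}\sum b_l\varphi_l$ in noise of standard deviation $O(Q^{-q-2\eta})$, with vanishing error probability. We call this a *$q$-user step*. The pair $(\varphi_1,\varphi_2)=(1,\sqrt2)$ also admits a two-user step.

In the schemes below, all inputs are scaled by a constant to meet the power constraint, and $\eta$ tends to zero slowly.

**One frame.** For $l=0,\dots,3i$, user $l\bmod3$ sends an integer from $[-Q,Q]$ along $\tau^l/Q$. Receiver $j$ sees the monomials $g_j\tau^l$ with $l\equiv j$ and $0\le l\le3i$. It also sees the monomials $\tau^l$ with $l\equiv j+2$ and $0\le l\le3i+1$. There are $2i+1$ monomials in all, so a $(2i+1)$-user step gives each stream $1/(2i+1)$ DoF.

**Five frames.** The layout is modeled on the five-symbol scheme of [8], with rational independence in place of phase rotation.

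*Encoding.* Choose vectors $v_k,v_k'$, $k=1,2,3$, spanning $\mathbb R^5$, whose only linear relation is $\sum_k(\sqrt2v_k+v_k')=0$. For each $k$, user $k$ contributes $(a_kv_k+a_k'v_k')/Q$ and user $k+1$ contributes $\tau(b_kv_k+b_k'v_k')/Q$. All twelve symbols are integers in $[-Q,Q]$.

*Decoding.* At receiver $j$ the coefficients of $v_j,v_{j+1},v_{j+2}$ are $1/Q$ times
$$g_ja_j+\tau^2b_j,\qquad\tau(a_{j+1}-b_{j+1}),\qquad g_j\tau b_{j+2}-a_{j+2},$$
and likewise for the primed vectors. Zero-forcing the four vectors with indices $j$ and $j+2$ leaves a multiple of
$$(a_{j+1}-b_{j+1})-\sqrt2\,(a'_{j+1}-b'_{j+1}).$$
A two-user step recovers both differences, and the receiver subtracts their contributions. The remaining four vectors are independent, so four more two-user steps complete the decoding. Twelve streams of $1/2$ DoF each have been sent in five frames.

**Twelve frames.** Let $P$ be a large integer with $\varepsilon=O(P^{-6-\eta})$. Take the pairwise coprime moduli $(p_1,p_2,p_3)=(2P-1,2P,2P+1)$. The frames are labeled $\mathsf A_k$ and $\mathsf B_{k,i}$, where $k,i\in\{1,2,3\}$.

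*Encoding.* In $\mathsf A_k$, users $k$ and $k+1$ send $a_k/P^6$ and $\tau b_k/P^6$, where $a_k,b_k$ are integers in $[-P^6,P^6]$. In $\mathsf B_{k,i}$, users $k-1,k,k+1$ send
$$x_{k,i}/P^3,\qquad\tau y_{k,i}/P^3,\qquad\tau^2z_{k,i}/P^3,$$
respectively. These symbols are integers in $[-P^3,P^3]$, subject to
$$x_{k,i}\equiv a_{k-1},\qquad y_{k,i}\equiv b_{k-1}+a_k,\qquad z_{k,i}\equiv b_k\pmod{p_i}.$$
Each congruence involves the symbols of a single user. A user's message set is therefore a lattice of rank $11$ intersected with a box, and it has $\Theta(P^{30})$ points.

*Decoding.* Receiver $j$ proceeds in four stages.

1. From $\mathsf A_{j+1}$ it recovers $\Delta=a_{j+1}-b_{j+1}$.
2. Two-user steps with $Q=P^3$ in $\mathsf B_{j+1,i}$ and $\mathsf B_{j+2,i}$ recover
$$x_{j+1,i},\qquad y_{j+1,i}-z_{j+1,i},\qquad x_{j+2,i}-y_{j+2,i},\qquad z_{j+2,i}.$$
Modulo $p_i$ these equal $a_j$, $b_j+\Delta$, $\Delta-a_{j+2}$ and $b_{j+2}$. The receiver thus knows $a_j,b_j,a_{j+2},b_{j+2}$ modulo $p_1p_2p_3$.
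3. After these residues are subtracted, $\mathsf A_j$ and $\mathsf A_{j+2}$ are two-user steps with $Q=\Theta(P^3)$.
4. In $\mathsf B_{j,i}$ all three residues are now known, which leaves a three-user step with $Q=\Theta(P^2)$.

All symbols of user $j$ are recovered. The total rank is $33$, and each user obtains $5$ DoF over twelve frames. ∎

### B. Consequences

**Corollary 1.** *The following hold for almost all real channel gains.*

(a) *$D(\mu)=3\mu/(2\mu+1)$ for $\mu=4,7,10,\dots$. For every $\mu\ge11/4$, the difference $3\mu/(2\mu+1)-D(\mu)$ lies in $[0,0.02)$, and it is $O(\mu^{-3})$ as $\mu\to\infty$.*

(b) *The supremum of the DoF of three-user lattice codes lies in $[19/15,\,9/7]$. With $K\ge3$ users, lattice codes achieve at most $3K/7$ DoF.*

(c) *Let $q\ge2$. Suppose that a three-user scheme achieves $d$ DoF and that its layers carry at least $1/q$ DoF on average, meaning that $\limsup m/n\le qd$. Then*
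$$d\le\frac32-\frac1{2q}.$$
*Equality is attained for every odd integer $q\ge3$.*

*Proof.* (a) The schemes of Theorem 2 exist at every large SNR, so they can be time-shared. On $[11/4,4]$ this gives $D(\mu)\ge(16+\mu)/15$. The gap to Theorem 1 is then at most $7/15-1/\sqrt5<0.02$. On $[3i+1,3i+4]$, time sharing gives the chord of $3\mu/(2\mu+1)$. The second derivative of this function is $-12/(2\mu+1)^3$, so the gap is at most $\frac{27}{2}(6i+3)^{-3}<0.02$.

(b) The upper bound is Theorem 1 with $\mu=3$. For $K$ users, apply it to every triple, revealing the other messages, and average.

For the lower bound, append to the twelve-frame code the three cyclic shifts of the one-frame code with $i=1$. Then $n=m_k=15$, and the DoF is $19/15$. At each SNR, an arbitrarily small perturbation makes the square matrices $V_k$ invertible with a negligible effect on decoding.

(c) Suppose that $d>(3q-1)/(2q)$. Then $qd>5/2$, and Theorem 1 with $\mu\downarrow qd$ gives $d\le3qd/(2qd+1)$, a contradiction. The one-frame code with $q=2i+1$ attains the bound. ∎

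The codewords of [1] carry $1/2$ DoF each. By part (c), no power-time code built from such codewords exceeds $5/4$ DoF, however many frames it uses. The five-frame code attains $6/5$ with streams of this rate. Unlike the example in [1], it allows a user to superimpose streams within a frame.

## V. Concluding Remarks

For almost every real three-user channel, layered lattice codes need $\Theta(1/\Delta)$ layers per channel use to come within $\Delta$ of $3/2$ DoF, at any blocklength. At $\mu=4,7,10,\dots$, scalar real interference alignment is exactly optimal within this class.

The exact value of $D(\mu)$ at the other budgets remains open, as does the exact DoF of lattice codes. Our lattice codes for $19/15$ depend on the SNR and may be highly skewed. The $K$-user bound uses only three users at a time, and we do not expect it to be tight.

## Appendix I: Proof of Lemma 1

(a) Among the integer points of the translate, choose a maximal subset whose differences lie outside $B$. The translates of $B/2$ centered at these points are disjoint, so by volume there are at most $(2\rho+1)^d$ of them. Every remaining point differs from a chosen one by an element of $\mathbb Z^d\cap B$.

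(b) We compare both sides with $\Theta(E)=\sum_{x\in E}e^{-\pi\|x\|^2}$, in the manner of [13]. By part (a),
$$e^{-\pi N}\#E\le\Theta(E)\le\#E\sum_{\rho\ge1}(2\rho+1)^Ne^{-\pi(\rho-1)^2N}\le e^{O(N)}\#E.$$
Poisson summation gives $\Theta(E)\ge\Theta(F)\ge1/\operatorname{covol}(F)$ for every sublattice $F$. This proves the lower bound.

A lattice is *stable* if it has covolume $1$ and all its sublattices have covolume at least $1$. Regev and Stephens-Davidowitz [13, Sec. 6] showed that a stable lattice of rank $d$ has covering radius $O(\sqrt d)$, provided that the isotropic constants of symmetric convex bodies are universally bounded. That bound was proved by Klartag and Lehec [14].

Let $F$ be a stable lattice of rank $d$, scaled by a factor of at most $1$. Its Voronoi cell $\mathcal V$ then lies in a ball of radius $C\sqrt d$. For $y\in x+\mathcal V$ we have $\|y\|^2\le2\|x\|^2+2C^2d$, so
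$$\operatorname{covol}(F)\,\Theta(F)\le e^{\pi C^2d}\int_{\mathbb R^d}e^{-\pi\|y\|^2/2}dy=e^{O(d)}.$$
Scaling by a factor larger than $1$ only decreases $\Theta$. Thus every scaled stable lattice satisfies $\ln\Theta(F)\le\mathcal L(\deg F)^++O(d)$.

The canonical filtration of $E$ [11] has scaled stable quotients, and those of positive degree come first. Their degrees therefore add up to the degree of a sublattice of $E$. By Poisson summation, the Gaussian mass of a translate of a lattice is at most that of the lattice. Hence $\Theta(E)$ is at most the product of the values of $\Theta$ on the quotients, which gives $\ln\Theta(E)\le\mathcal L\deg^+E+O(N)$. ∎

## Appendix II: Proof of Lemma 2

Let $\Lambda'=\Lambda_{j+1}\oplus\Lambda_{j+2}$. Let $X=(X_j,X')$ now denote the random messages, and let $Y$ be the output block of receiver $j$. Then
$$I(X_j;Y)=I(X;Y)-H(X')+H(X'\mid Y,X_j).\tag{12}$$

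Choose a maximal set of message triples whose images under $G_j$ are more than $2\varepsilon\sqrt N$ apart, and let $M$ be its size. The translates of $\{y\in\Lambda:\|y\|_j^2\le N\}$ by these triples are disjoint. They lie in a union of $e^{O(N)}$ sets of $\|\cdot\|$-diameter $O(\sqrt N)$. By Lemma 1(a) and (3),
$$M\cdot\#_j\Lambda\le e^{O(N)}\prod_k|S_k|.$$
Given the nearest of the $M$ images, $G_jX$ is known to within $2\varepsilon\sqrt N$. The Gaussian capacity bound therefore gives
$$I(X;Y)\le\ln M+\frac n2\ln\Big(1+\frac{4N}n\Big)\le\sum_k\ln|S_k|-\ln\#_j\Lambda+O(N).\tag{13}$$

Next, reveal the cells containing the two interfering messages, together with $\rho=\lceil|Z_j|/(\varepsilon\sqrt N)\rceil$. Since $\mathbb E\rho\le2$, this side information has entropy $O(N)$. Any two values of $X'$ consistent with it and with $(Y,X_j)$ differ by a vector of $\Lambda'$ of $\|\cdot\|_j$-norm $O(\rho\sqrt N)$. By Lemma 1(a), there are at most $(C\rho)^N\#_j\Lambda'$ such values. Hence
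$$H(X'\mid Y,X_j)\le\ln\#_j\Lambda'+O(N).\tag{14}$$

Combining (12)–(14) gives
$$\ln\#_j\Lambda-\ln\#_j\Lambda'\le H(X_j\mid Y)+O(N).$$
By Fano's inequality and the single-user capacity bound, $\ln|S_j|=O(n\mathcal L)$ and $H(X_j\mid Y)=o(N\mathcal L)$. Lemma 1(b) completes the proof. ∎

## Appendix III: Proof of Lemma 3 for the Different Cases

Fix a piece and drop its index. The contraction property of $\alpha$ and $\beta$, inequality (7), and the bounds $\|y\|\le\|y\|_*\le2\varepsilon^{-1}\|y\|$ all pass to quotient norms. Furthermore, $\lambda\mathcal L$ is the logarithm of the ratio of the covolumes of the $\Gamma$-part in the norms $\|\cdot\|_*$ and $\|\cdot\|$. In particular, $\lambda\ge0$.

Let $\Phi(z)=z\alpha-\beta$. Let $\sigma_l$ be the $\min(d,d-s)$ singular values of $\Phi(\tau)$, computed with the norm $\|\cdot\|$ on the $\Gamma$-part. Define $\nu$ by
$$\prod_l(\sigma_l+\varepsilon)=\varepsilon^{\nu}.$$
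By (7), the unit left singular vectors satisfy $\|y_l\|_*\le C/(\sigma_l+\varepsilon)$. They are completed to an orthonormal basis by $s^+$ further vectors, each of $*$-norm at most $2/\varepsilon$. Hadamard's inequality gives
$$\lambda\le\nu+s^++o(d).\tag{15}$$

We also need a symmetry. Let $\zeta$ be a primitive cube root of unity. On the complexified $\Gamma$-part and $W$-part, let $U$ and $U'$, respectively, multiply component $k$ by $\zeta^k$. These maps are unitary, and
$$U\Phi(\zeta z)=\zeta^2\Phi(z)U'.\tag{16}$$
Thus $\Phi$ has the same singular values at $\tau$, $\zeta\tau$ and $\zeta^2\tau$.

### Case A

For $x$ in the $\Gamma$-part, define $P_x(z)=\det[\Phi(z)\mid x]$, computed in lattice bases. The map $x\mapsto P_x$ is linear and takes lattice points to integer polynomials of degree less than $d$. It is injective, because in the rational bases of Case A the determinant with last column $x_l$ is $\pm z^{l-1}$.

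Passing to orthonormal bases and using Hadamard's inequality, we obtain
$$|P_x(z)|\le\varepsilon^{-\delta}\|x\|\prod_l\big(\sigma_l+|z-\zeta^k\tau|\big),\qquad k=0,1,2.\tag{17}$$

Put $z_l=\zeta^l\tau$, and consider the Newton coefficients
$$c_i(x)=\frac1{2\pi\sqrt{-1}}\oint\frac{P_x(z)\,dz}{(z-z_0)\cdots(z-z_i)},\qquad0\le i<d,$$
where the contour encloses all three points. Each point occurs at most $\lfloor i/3\rfloor+1$ times in the denominator. We may integrate over $|z|=|\tau|+1$, or over three circles of radius $\varepsilon$ around the points. By (17), the better of the two estimates is
$$|c_i(x)|\le C^d\,\varepsilon^{-\delta+(\nu-\lfloor i/3\rfloor)^+}\|x\|.$$

The passage from ordinary coefficients to Newton coefficients is unitriangular. Hence the determinant of $c_0,\dots,c_{d-1}$ evaluated on a lattice basis is a nonzero integer. Its absolute value is at most the covolume $\varepsilon^r$ times the product of the norms of these functionals. Therefore
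$$d\delta-r\ge\sum_{i=0}^{d-1}\big(\nu-\lfloor i/3\rfloor\big)^+-o(d^2).\tag{18}$$
In particular, (11) holds.

### Case B

Apply the same argument to the transposed maps between the dual lattices. The singular values and $\delta$ are unchanged. The target lattice now has rank $d+1$ and degree $-a$. Since $(d+1)\delta+a=d\delta+r$,
$$d\delta+r\ge\sum_{i=0}^{d}\big(\nu-\lfloor i/3\rfloor\big)^+-o(d^2).\tag{19}$$

### Completion of Cases A and B

We have $2(d\delta-sr)=(2d+s)\delta-3s\ell$. Hence (15), (18) and (19) give
$$(2d+s)\big(\delta+\kappa(\lambda-\ell)\big)\ge\psi_s(\lambda)-o(d^2),$$
where
$$\psi_1(\lambda)=3\lambda+2\sum_{i=0}^{d-1}\big(\lambda-1-\lfloor i/3\rfloor\big)^+,\qquad \psi_{-1}(\lambda)=-3\lambda+2\sum_{i=0}^{d}\big(\lambda-\lfloor i/3\rfloor\big)^+ .$$
To prove (10), it suffices to show that
$$\psi_s(\lambda)\ge(2d+s)(\gamma\lambda-cd)\qquad\text{for all }\lambda\ge0.\tag{20}$$

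If the sums are extended to infinity, both functions become
$$\psi(\lambda)=3\lambda+6\sum_{l\ge1}(\lambda-l)^+,$$
which is the linear interpolation of $3\lambda^2$ between integers. The function $\psi$ satisfies (20) at $\lambda=0$. It also does so at every integer $\lambda\ge1$, because $2d+s\le2d+\lambda$ and
$$3\lambda^2-(2d+\lambda)(\gamma\lambda-cd)=\tfrac13\big((3-u)\lambda-2ud\big)^2\ge0 .$$
Hence $\psi$ satisfies (20) for all $\lambda\ge0$.

Now $\psi_1=\psi$ up to $\lambda=1+\lfloor d/3\rfloor$, and $\psi_1$ has slope $2d+3$ afterwards. Similarly, $\psi_{-1}=\psi$ up to $\lambda=\lfloor(d+1)/3\rfloor$, and $\psi_{-1}$ has slope $2d-1$ afterwards. In both cases the final slope is at least $(2d+s)\gamma$, which proves (20).

### Case C

This is the only place where $t$ must be generic. We need an estimate that is uniform in the degree of a polynomial.

**Lemma 4.** *For almost every real $t$ and every $\gamma\in(0,1]$, every nonzero $p\in\mathbb Z[\xi]$ satisfies*
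$$(1-\gamma)\max_{|\xi-t|=1}\ln|p(\xi)|+\gamma\max_{|\xi-t|=\varepsilon}\ln|p(\xi)|\ \ge\ -\Big(\frac{\gamma^2}2+o(1)\Big)\mathcal L\deg p .$$
*Here $\deg p$ is the usual degree, and $o(1)\to0$ as $\varepsilon\to0$, uniformly in $p$.*

*Proof.* See Appendix IV. ∎

In lattice bases, $P(z)=\det\Phi(z)$ is a nonzero integer polynomial of degree at most $d$. By (16), $P(\zeta z)$ is a constant multiple of $P(z)$. Hence $P(z)=z^bp(z^3)$ for some $b\in\{0,1,2\}$ and some integer polynomial $p$ with $\deg p\le d/3$. As in (17),
$$|P(z)|\le\varepsilon^{-\delta}\prod_l(\sigma_l+|z-\tau|).$$

If $|\xi-t|=\varepsilon$, then $\xi$ has a cube root within $C\varepsilon$ of $\tau$, so $|p(\xi)|\le C^d\varepsilon^{\nu-\delta}$. On $|\xi|=|t|+1$ we have $|p(\xi)|\le C^d\varepsilon^{-\delta}$. By the maximum principle, this bound also holds on $|\xi-t|=1$. Lemma 4 and (15) now give
$$\delta\ge\gamma\nu-\frac{\gamma^2d}6-o(d)\ge\gamma\lambda-cd-o(d),$$
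since $\gamma\le2u$. As $\kappa=0$, this is (10). ∎

## Appendix IV: Proof of Lemma 4

Using resultants to separate the points at which different polynomials are small is a classical idea of metric number theory [17]. We apply it to clusters of roots.

Fix rational $\gamma\in(0,1]$ and $\eta>0$, an integer $J\ge5/\eta$, and a unit interval for $t$. Let $p$ be a nonconstant irreducible element of $\mathbb Z[\xi]$, with leading coefficient $p_0$ and roots $\theta$. Put
$$h=\frac{\ln|p_0|+\sum_\theta\ln\max(1,|\theta|)}{\mathcal L\deg p}\ge0 .$$
For $x\in[0,1]$, let $f(x)$ be the fraction of the roots that lie within $\varepsilon^x$ of $t$. This function is nonincreasing. Call the pair $(p,t)$ *bad* if
$$h<\int_0^1\Big(\gamma f-\frac{\gamma^2}2\Big)dx-\eta .$$

*Types.* Let $a$ be the largest integer in $\{1,\dots,J\}$ with $f(a/J)\ge\gamma$, and let $b$ be the largest with $f(b/J)\ge\gamma/2$. Either is set to zero if no such integer exists. We call $(a,b)$ the type of the pair.

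The integrand is at most $1$, and it is negative beyond $(b+1)/J$. Since $h\ge0$, a bad pair has $b\ge1$. With $v=(b-1)/J$, it satisfies
$$h<\int_0^v\Big(\gamma f-\frac{\gamma^2}2\Big)dx+\frac2J-\eta.\tag{21}$$

*Separation.* Let $(p,t)$ and $(p',t')$ be bad pairs of the same type, with $|t-t'|\le\varepsilon^v$. Suppose that $p'\ne\pm p$, so that their resultant is a nonzero integer. For $x\le v$, at least a fraction $f(x)f'(x)$ of the pairs of roots satisfy $|\theta-\theta'|\le3\varepsilon^x$. We insert
$$|\theta-\theta'|\le2\max(1,|\theta|)\max(1,|\theta'|)\min(1,|\theta-\theta'|)$$
into the product formula for the resultant, and obtain
$$\int_0^vff'\,dx\le h+h'+\frac{\ln6}{\mathcal L}.$$

Outside $[a/J,(a+1)/J]$ we have $(f-\gamma)(f'-\gamma)\ge0$, and inside this interval the product is at least $-1$. Hence
$$\int_0^vff'\,dx\ge\int_0^v(\gamma f+\gamma f'-\gamma^2)\,dx-\frac1J>h+h'+2\eta-\frac5J,$$
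by (21). The two bounds contradict each other once $\mathcal L>(\ln6)/\eta$. Thus, within an interval of length $\varepsilon^v$, all bad pairs of a given type have the same polynomial, up to sign.

*Measure.* For a fixed polynomial, the integral of $f(b/J)$ over $t\in\mathbb R$ is at most $2\varepsilon^{b/J}$. The set where $f(b/J)\ge\gamma/2$ therefore has measure at most $4\varepsilon^{b/J}/\gamma$. Summing over at most $2\varepsilon^{-v}$ intervals and over all types, the points $t$ that belong to some bad pair have measure at most
$$8(J+1)^2\varepsilon^{1/J}/\gamma .$$
This is summable over $\varepsilon=2^{-l}$. By the Borel–Cantelli lemma, almost every $t$ belongs to no bad pair for all large $l$. Intersecting countably many sets of full measure makes this true for all rational $\gamma$ and $\eta$ simultaneously.

*Conclusion.* By Jensen's formula, the mean of $\ln|p|$ on the circle $|\xi-t|=\rho$ is
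$$M_\rho=\ln|p_0|+\sum_\theta\ln\max(\rho,|\theta-t|).$$
Consequently,
$$M_1\ge\big(h\mathcal L-\ln(1+|t|)\big)\deg p,\qquad M_1-M_\varepsilon=\mathcal L\deg p\int_0^1f\,dx .$$
If $(p,t)$ is not bad, it follows that
$$(1-\gamma)M_1+\gamma M_\varepsilon\ge-\Big(\frac{\gamma^2}2+\eta+\frac{\ln(1+|t|)}{\mathcal L}\Big)\mathcal L\deg p .$$

Both sides are additive over factors, and the inequality holds for nonzero integer constants. It therefore holds for every nonzero integer polynomial. Replacing $\varepsilon$ by a neighboring power of two changes both sides by $O(\deg p)$. Replacing $\gamma$ by a nearby rational $\gamma'$ changes them by at most $|\gamma-\gamma'|\mathcal L\deg p$. Since $\eta$ is arbitrary and a maximum is at least the corresponding mean, the lemma follows. ∎
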